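# Clearing the Denominator: A Short Proof of the CREAD Error Bounds for Watch Time Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Watch time is often predicted by splitting its range into buckets and averaging over predicted bucket probabilities. The CREAD framework of Sun et al. (2024) chooses these buckets using a theorem that bounds two learning errors and one restoration error. The published proof uses two variance lemmas, a smoothness assumption and a quadrature estimate, and it treats random sample counts as fixed. We prove all three bounds from one identity for sample averages and the Cauchy–Schwarz inequality. The proof is self-contained, needs no smoothness, covers random counts and empty buckets, and gives explicit constants that depend on neither the discretization nor the sample size.

## 1 Introduction

Video recommender systems rank candidates partly by how long a user is expected to watch them. Since watch time has a long tail, many predictors discretize it, estimate the probability of each bucket, and convert these probabilities back into a time. Their accuracy then depends on where the thresholds lie.

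Sun et al. (2024, Theorem 4.2) quantify this dependence for a finite input set. They bound three error terms by explicit functions of the discretization, and two of these functions form the objective of their error-adaptive discretization method.

The one probabilistic difficulty in the theorem is that each estimator averages a random number of samples, possibly none. To avoid dividing by that number, we multiply the estimation error by its expectation. The product is controlled by two sums of independent centered variables. Everything else follows from the fact that an average stays in the bucket it was taken over.

The contributions of this paper are:

- We give a short, complete proof of the three bounds, with a single lemma serving both estimators.
- We remove the smoothness assumption and make the constants explicit.
- Separately from the proof, we show that two of the constants must depend on the data distribution, and that the bucket number can be dropped from the first bound.

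## 2 Related Works

### 2.1 Watch Time Prediction

The theorem and its error terms are due to Sun et al. (2024). So is the use of the Cauchy–Schwarz inequality to reach the product form of the bounds, which we keep. Other analyses of discretized regression concern different errors. Ma et al. (2026) study the cost of treating the threshold decisions as independent, and Imani et al. (2024) bound the bias of histogram targets by the bin width. We know of no proof of the CREAD theorem besides the original, and we compare with it in Sec. 5.1.

### 2.2 Averages with Random Counts

The theory of partitioning estimates handles a random cell count by conditioning on it and bounding an inverse binomial moment (Györfi et al. 2002, Chapter 4). A cell average is also a self-normalized importance sampling estimator whose weight is an indicator. For such estimators, Agapiou et al. (2017, Theorem 2.1) bound the mean squared error by $4\rho/N$ for test functions bounded by one. Here $\rho=1/r$ when the weight is the indicator of an event of probability $r$.

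Our Lemma A.1 is a vector version of that special case, and removing the random denominator is a standard device in that literature. We claim no novelty for the device, only for its use here, and we prove the lemma in full.

## 3 Method

**Notations.** The training pairs $(x_i,y_i)$, $1\le i\le N$, are i.i.d. with law $\mu$ on $\mathcal X\times[0,T]$, where $\mathcal X$ is finite and $\mathbb E y^2>0$. We discard inputs of probability zero and put

$$\kappa=1/\min_{x\in\mathcal X}\mu(x).$$

A discretization $\mathcal D$ consists of fixed thresholds $0=t_0<\dots<t_M=T$ and buckets $d_m=[t_{m-1},t_m)$, with $T$ assigned to the last bucket. Define

$$\Delta_m=t_m-t_{m-1},\qquad q_m=P(y\in d_m),\qquad p_m(x)=P(y\in d_m\mid x),$$

$$w_m=\mathbb E(y\mid y\in d_m),\qquad v_m(x)=\mathbb E(y\mid x,\ y\in d_m).$$

A mean conditioned on a null event may be any point of $d_m$. When $y$ has a density, as in Sun et al., $q_m=\Psi(t_m)-\Psi(t_{m-1})$ for the CDF $\Psi$ of $y$. Our $w_m$ is the bucket mean that they describe and use in their proof; Appendix B.3 treats the different formula printed in their Sec. 4.1.

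Omitting the index $m$ gives a vector in $\mathbb R^M$. Norms and inner products are Euclidean.

### 3.1 Estimators

We use the maximum likelihood estimators specified by Sun et al.

**Classification.** The estimate $\hat p_m(x)$ is the fraction of the samples with input $x$ whose label lies in $d_m$. If $x$ was not observed, $\hat p(x)$ may be any probability vector.

**Restoration.** The estimate $\hat w_m$ is the average of the labels in $d_m$. If there are none, it may be any point of $d_m$. The predicted watch time is $\langle\hat p(x),\hat w\rangle$.

## 4 Bound the Errors in Discretization

### 4.1 Error Terms

The theorem concerns the quantities

$$V_p=\mathbb E\langle \hat p(x)-p(x),\ \hat w\rangle^2,$$

$$V_w=\mathbb E\langle p(x),\ \hat w-w\rangle^2,$$

$$V_b=\mathbb E\langle p(x),\ w-v(x)\rangle^2.$$

The first two are learning errors and the third is the restoration error. Expectations are over the training data and an independent test input $x\sim\mu$. Our proofs apply whether $\hat p$ and $\hat w$ are computed from the same training set or from independent copies of it.

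### 4.2 Error Bounds

**Theorem 4.1.** *For every $N\ge1$ and every discretization $\mathcal D$,*

$$V_p\le\frac{C_p|\mathcal X|}{N}A_p(\mathcal D),\qquad V_w\le\frac{C_w}{N}A_w(\mathcal D),\qquad V_b\le C_bA_b(\mathcal D),$$

*where*

$$A_p=M\,\mathbb Ey^2,\qquad A_w=\sum_m q_m^2\cdot\sum_m\frac{\Delta_m^2}{q_m},\qquad A_b=\sum_m q_m^2\cdot\sum_m\Delta_m^2,$$

*and the constants are*

$$C_p=\frac{8T^2}{\mathbb Ey^2},\qquad C_w=4\kappa,\qquad C_b=\kappa.$$

*If some $q_m$ is zero, $A_w$ is read as $+\infty$.*

*Proof.* The whole proof is in Appendix A.

**Discussion.** This is Theorem 4.2 of Sun et al., with the same functions $A_p,A_w,A_b$ and without the assumption of a bounded second derivative. Their statement asks for constants independent of $\mathcal D$. Ours are independent of $N$ as well. The two kinds of error are bounded for different reasons:

- **Learning Error:** Both $\hat p(x)$ and $\hat w_m$ average a bounded quantity over the samples in an event. If the event has probability $r$, the mean squared error is at most $4/(Nr)$ times the squared diameter of the range.
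- **Restoration Error:** Both $w_m$ and $v_m(x)$ lie in $d_m$, so they differ by at most $\Delta_m$.

## 5 Comparison and Examples

The proof of Theorem 4.1 uses nothing from this section.

### 5.1 Comparison with the Original Proof

Table 1 lists the ingredients of the two arguments, apart from the Cauchy–Schwarz inequality, which they share.

| Step | Sun et al. (2024) | This paper |
|---|---|---|
| Sampling errors | Two variance lemmas | One identity |
| Bound on $V_p$ | A weighted sum over buckets, then a cited quadrature estimate | $\lVert\hat w\rVert^2\le MT^2$ |
| Variation within a bucket | Conditional variances, bounded using smoothness | The bucket width |
| Sample counts | Replaced by their means | Random, possibly zero |
| Passing from $p_m(x)$ to $q_m$ | The two are identified | $p_m(x)\le\kappa q_m$ |

*Table 1: Ingredients of the two proofs.*

The shorter argument also avoids three steps of the original that do not hold in general:

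- The count of input $x$ is set to $N\mu(x)$, and the count of bucket $m$ to $Nq_m$.
- The sum $\sum_xp_m(x)$ is set to $|\mathcal X|q_m$, which can fail for nonuniform inputs.
- The quantity $\mathbb E_x\|p(x)\|^2$ is replaced by $\|q\|^2$ in an upper bound, although Jensen's inequality makes the latter the smaller one.

### 5.2 Ablation Studies

**Cost of Removing the Quadrature.** The estimate $\|\hat w\|^2\le MT^2$ looks crude, but it loses nothing against the original constant. Sun et al. choose $C_p$ so that $\sum_mq_mt_m^2\le C_p\mathbb Ey^2$ for every $\mathcal D$. As $t_{M-1}\to0$, the left side tends to $T^2$. Their constant is therefore at least $T^2/\mathbb Ey^2$. Our extra factor $8$ comes from Lemma A.1, which allows random counts.

**Necessity of the Dependence on $\mu$.** Smoothness alone does not control $C_w$ or $C_b$. Appendix B.1 gives distributions with $|\mathcal X|=3$, $T=3$ and uniformly bounded second derivatives for which $\kappa\to\infty$. Along this family, any constants valid for all $N$ and $\mathcal D$ satisfy $C_b\ge\kappa/50$ and $C_w\to\infty$.

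**Influence of the Bucket Number.** The factor $M$ in $A_p$ is unnecessary. Appendix B.2 adds a summation by parts and obtains $V_p\le16T^2|\mathcal X|/N$ for every discretization.

## 6 Conclusion

The CREAD error bounds follow from one identity for sample averages and the Cauchy–Schwarz inequality. They hold for bounded watch times on any finite input set, at every sample size, with explicit constants and no smoothness assumption.

## A Proofs

**Lemma A.1.** *Let $B\subseteq\mathcal X\times[0,T]$ have probability $r>0$. Let $z=z(x,y)$ take values, on $B$, in a compact convex Euclidean set $S$ of diameter at most $L$. Let $\theta=\mathbb E(z\mid B)$. Let $\hat\theta$ be the average of $z$ over the samples in $B$, or any point of $S$ if there are none. Then*

$$\mathbb E\|\hat\theta-\theta\|^2\le\frac{4L^2}{Nr}.$$

*Proof.* Write $z_i=z(x_i,y_i)$ and $\xi_i=\mathbf 1((x_i,y_i)\in B)$. Whether or not $B$ contains a sample, $\sum_i\xi_i(z_i-\hat\theta)=0$. Rearranging,

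$$Nr\,(\hat\theta-\theta)=\sum_{i=1}^N\xi_i(z_i-\theta)\;-\;(\hat\theta-\theta)\sum_{i=1}^N(\xi_i-r).\tag{1}$$

Both sums have independent centered terms, so their mean squared norms are at most $NrL^2$ and $Nr$, respectively. Also $\|\hat\theta-\theta\|\le L$, since both points lie in $S$. Thus each term on the right of (1) has mean squared norm at most $NrL^2$, and their difference has mean squared norm at most $4NrL^2$. Divide by $(Nr)^2$. ∎

*Proof of the Bound on $V_p$ in Theorem 4.1.* Apply Lemma A.1 with $B=\{x\}\times[0,T]$ and $z=(\mathbf 1(y\in d_m))_{m=1}^M$. Here $S$ is the probability simplex, $L=\sqrt2$, $\theta=p(x)$ and $\hat\theta=\hat p(x)$. Since $\|\hat w\|^2\le MT^2$ always holds, Cauchy–Schwarz gives

$$V_p\le MT^2\sum_x\mu(x)\,\frac{8}{N\mu(x)}=\frac{8MT^2|\mathcal X|}{N}=\frac{C_p|\mathcal X|}{N}A_p.\qquad∎$$

*Proof of the Bounds on $V_w$ and $V_b$ in Theorem 4.1.* From $q_m=\sum_x\mu(x)p_m(x)$ we get $p_m(x)\le\kappa q_m$, and hence

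$$\mathbb E_x\|p(x)\|^2\le\kappa\sum_mq_m\,\mathbb E_xp_m(x)=\kappa\|q\|^2.\tag{2}$$

For $V_w$, we may assume that every $q_m>0$. Apply Lemma A.1 with $B=\mathcal X\times d_m$, $z=y$ and $S=[t_{m-1},t_m]$. The test input is independent of $\hat w$, so Cauchy–Schwarz and (2) give

$$V_w\le\kappa\|q\|^2\,\mathbb E\|\hat w-w\|^2\le\kappa\|q\|^2\sum_m\frac{4\Delta_m^2}{Nq_m}=\frac{4\kappa}{N}A_w.$$

Since $|w_m-v_m(x)|\le\Delta_m$, they also give

$$V_b\le\kappa\|q\|^2\|\Delta\|^2=\kappa A_b.\qquad∎$$

## B More on the Comparison

This appendix supports the side remarks in Secs. 3 and 5.2.

### B.1 Dependence of the Constants on $\mu$

Let $U$ have a fixed $C^2$ density on $\mathbb R$ that is positive exactly on $(0,1)$. For an integer $k\ge3$, let $x$ be independent of $U$ and take the values $0,1,2$ with probabilities $1/k,\ 1/k,\ 1-2/k$. Put $y=x+U$ and $T=3$. Then $\kappa=k$, and the second derivatives of the joint and conditional densities are bounded uniformly in $k$.

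Take $d_1=[0,2)$, and split $[2,3]$ into $k^2$ buckets of equal probability. Their largest width $h_k$ tends to zero, because the quantile function of $U$ is continuous on $[0,1]$. We have

$$q_1=\frac2k,\qquad \frac1{3k^2}\le q_m\le\frac1{k^2}\quad(m\ge2),\qquad\sum_{m\ge2}\Delta_m^2\le h_k\le1.$$

Therefore $\|q\|^2\le5/k^2$, and

$$A_b\le\frac{25}{k^2},\qquad A_w\le\frac5{k^2}\left(2k+3k^2h_k\right)=\frac{10}k+15h_k\longrightarrow0.$$

For $x\in\{0,1\}$ we have $p_1(x)=1$ and $|w_1-v_1(x)|=1/2$. Hence $V_b\ge1/(2k)$, which forces $C_b\ge k/50$.

Similarly, $V_w\ge(2/k)\,\mathbb E(\hat w_1-w_1)^2$. Let $K$ count the samples in $d_1$. Given $K$, with $K\ge1$, the mean squared error of $\hat w_1$ is $\operatorname{var}(y\mid y\in d_1)/K\ge1/(4K)$. Since $K/N\to2/k$ almost surely, Fatou's lemma gives $\liminf_{N\to\infty}NV_w\ge1/4$. Thus $C_w\ge1/(4A_w)$, which tends to infinity with $k$.

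### B.2 Removing the Bucket Number

Fix $x$, and put $\phi_m=\sum_{j>m}p_j(x)$ and $\hat\phi_m=\sum_{j>m}\hat p_j(x)$. Both $p(x)$ and $\hat p(x)$ sum to one, so

$$\langle\hat p(x)-p(x),\hat w\rangle=\sum_{m=1}^{M-1}(\hat\phi_m-\phi_m)(\hat w_{m+1}-\hat w_m).$$

We have $|\hat w_{m+1}-\hat w_m|\le\Delta_m+\Delta_{m+1}$, and these deterministic bounds sum to at most $2T$. Lemma A.1, with $B=\{x\}\times[0,T]$, $z=\mathbf 1(y\ge t_m)$ and $S=[0,1]$, gives $\mathbb E(\hat\phi_m-\phi_m)^2\le4/(N\mu(x))$. By the triangle inequality in $L^2$, the displayed sum has second moment at most $16T^2/(N\mu(x))$. Averaging over $x$ yields $V_p\le16T^2|\mathcal X|/N$.

### B.3 Definition of the Bucket Mean

Sun et al. describe $w_m$ as the mean watch time in $d_m$, and their appendix uses it as $\mathbb E(y\mid y\in d_m)$. The formula in their Sec. 4.1, however, is $w'_m=\mathbb E_{x\sim\mu}v_m(x)$. To obtain the bucket mean, this outer expectation has to be conditioned on $y\in d_m$.

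If $w'$ is nevertheless used in place of $w$, our bounds on $V_p$ and $V_b$ hold with the same proofs, because $w'_m\in d_m$. The argument for $V_b$ also gives $V_w\le\kappa A_b\le\kappa A_w$. So the second bound holds with $C_w=\kappa N$, which is still independent of $\mathcal D$.

Under that reading, no $C_w$ independent of $N$ exists in general. Take two equally likely inputs with conditional densities $1$ and $2y$ on $[0,1]$, and a single threshold at $1/2$. Then

$$w=\left(\tfrac5{18},\tfrac{23}{30}\right),\qquad w'=\left(\tfrac7{24},\tfrac{55}{72}\right),$$

and $\langle p(x),w-w'\rangle=-1/180$ for the first input. Since $\hat w\to w$ almost surely, the error $V_w$ defined with $w'$ has a positive limit. The rate $1/N$ thus belongs to the bucket mean $w$, as in Theorem 4.1.
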